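\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Identifying the force of infection from an uncalibrated antibody assay shared by several populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Converting antibody levels into infection rates usually requires a cut-off, a longitudinal study of antibody kinetics or a parametric response model. We give conditions under which cross-sectional surveys supply their own calibration. Infections follow a Poisson process in age, starting from a naive state at birth. The measurement has an unknown distribution, shared by all populations, that depends on the time since the last infection and on the number of infections up to $k$. Suppose that the true response is an injective noisy reading of a continuously varying latent seroreactivity. We prove that $k+1$ populations with smooth positive forces of infection, distinct at birth, then identify these age-specific functions and the entire response distribution. In general, $k$ populations do not. For $k=1$, three serological categories suffice under a non-collinearity condition, whereas a two-component mixture with unknown smooth waning leaves the forces of infection unidentified for any finite number of populations. Under a uniform version of that condition, and with $\beta\ge2$ bounded derivatives, the minimax rate in supremum norm is $n^{-\beta/(2\beta+7)}$, and a histogram-based estimator attains it. We also identify two distinct constant forces of infection under unknown cumulative boosting, provided that the assay is injective, a first infection can saturate the response, and waning can be completed within the observed age range.
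\end{abstract}

\section{Introduction}

A principal aim of serological surveys is to estimate the force of infection, the rate at which individuals of a given age become infected \citep{keiding,hens}. An assay does not report infections. Its output reflects boosting, waning, variation between individuals and the properties of the laboratory procedure, and an estimate of incidence depends on how these effects are calibrated.

The usual calibration divides individuals into seronegatives and seropositives. \citet{gw} replace this division by a latent seroreactivity $T\in[0,1]$, and model the measurement $Y$ by
\begin{equation}\label{eq:gw}
Y\mid T=t\;\sim\;\mathcal N\bigl((1-t)\mu_0+t\mu_1,\;(1-t)\sigma_0^2+t\sigma_1^2\bigr).
\end{equation}
Age acts only on the distribution of $T$. In their simulations, distortions that act uniformly across ages are largely absorbed by \eqref{eq:gw} and have little effect on the estimated age trend. They also caution that $T$ cannot be compared between laboratories without reference standards. These observations raise two questions. Can the absolute force of infection be recovered when neither the kinetics nor the assay is known? And does a continuum of seroreactivity identify anything that a dichotomy cannot?

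In this paper we answer both questions, for populations that share an age-independent response to Poisson exposure and are observed from birth. Suppose that the response depends on the time since the last infection and on the number of infections up to $k$. If it is graded, in a sense made precise below, then $k+1$ populations identify their smooth positive forces of infection, provided that these differ at birth. The competing explanations may use any response distributions with the same memory, and the number $k+1$ cannot be reduced in general. For $k=1$, three categories suffice under a non-collinearity condition, while a two-component mixture with unknown waning fails. In the former case we determine the minimax rate over smoothness classes.

Existing methods obtain the calibration in other ways. Serocatalytic models start from binary serostatus and specify how seroreversion occurs \citep{kamau}. Seroincidence methods use quantitative levels, with kinetics estimated by following confirmed cases \citep{simonsen,teunis}; \citet{bedekar} likewise build on supplied models of the time-dependent response. Antibody acquisition models, density models and models of individual infection histories can be fitted to survey data, but give the response a parametric form \citep{yman,pothin,hay}. Recent identifiability results for continuous mixtures treat a Beta-weighted model related to \eqref{eq:gw} \citep{dc}, and Gaussian mixtures with a prescribed support \citep{nn}. Both take the kernel to be Gaussian. To our knowledge, a nonparametric force of infection has not previously been shown to be identifiable jointly with a nonparametric antibody response.

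Several ideas used here have earlier sources. \citet{hw} used two populations to evaluate two conditionally independent tests without a gold standard, and \citet{patrone} study classification from populations that mix two classes in different proportions. Eliminating a common convolution factor is the cross-relation method of blind channel identification \citep{xu}. Our setting differs in that each convolution is divided by an unknown function of age, and this normalisation is what determines the absolute rates. Identification from behaviour near duration zero appears in \citet{er}, and injectivity of measurement kernels is central to \citet{hs}.

Section~\ref{sec:framework} defines the model. Section~\ref{sec:ident} states the identification results, and Section~\ref{sec:inference} introduces the estimator and gives its rate. Section~\ref{sec:discussion} considers implications and limitations. The Appendix contains the proofs and checks the assumptions for \eqref{eq:gw}.

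\section{A modelling framework with an unspecified antibody response}
\label{sec:framework}

In population $j$, an individual is born naive and is infected at the points of a Poisson process in age with intensity $\lambda_j$. By an infection we mean an exposure that stimulates the response. Each individual is measured once, at an age $a\in[0,A]$. Let $N$ be the number of previous infections and, if $N\ge1$, let $S$ be the time since the last one.

We say that the response has \emph{memory $k$} if, given the infection history,
\[
Y\sim K_0\quad\text{when }N=0,\qquad
Y\sim K_l(S)\quad\text{when }\min(N,k)=l\ge1.
\]
Here $K_0$ and $K_l(s)$ are arbitrary probability distributions on a standard Borel space, measurable in $s$. They are the same at all ages and in all populations. They combine kinetics, individual variation in response and assay error.

A model $\vartheta$ consists of the $\lambda_j$ and these distributions. Let $F_j(a)$ be the distribution of $Y$ at age $a$ in population $j$. Two models are \emph{equivalent} if they give the same $F_j(a)$ for all $j$ and $a\in[0,A]$. Quantities in a competing model carry a tilde.

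Write $(f*g)(a)=\int_0^af(a-s)g(s)\,ds$, and put
\[
\Lambda_j(a)=\int_0^a\lambda_j,\qquad E_j=e^{\Lambda_j},\qquad
R_{jl}=\frac{\Lambda_j^l}{l!}\quad(1\le l<k),\qquad
R_{jk}=\sum_{i\ge k}\frac{\Lambda_j^i}{i!}.
\]
The event $\{\min(N,k)=l,\ S\ge s\}$ requires all infections to occur by age $a-s$, and has probability $R_{jl}(a-s)/E_j(a)$. Hence, with $D_l(s)=K_l(s)-K_0$,
\begin{equation}\label{eq:basic}
E_j\,(F_j-K_0)=\sum_{l=1}^kR_{jl}'*D_l.
\end{equation}
In particular, $F_j(0)=K_0$.

A simple case shows why a second population helps. Let $k=1$, let the $\lambda_j$ be constant, and evaluate \eqref{eq:basic} on a fixed set of readings. Then $F_j'(a)=\lambda_je^{-\lambda_ja}D_1(a)$, so that
\[
\frac{F_1'(a)}{F_2'(a)}=\frac{\lambda_1}{\lambda_2}\,e^{-(\lambda_1-\lambda_2)a}
\]
for almost every $a$ with $D_1(a)\ne0$. The response cancels. The ratio and the difference of the rates remain, and these determine two unequal rates. When the $\lambda_j$ are unknown functions, this pointwise cancellation is unavailable.

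\subsection{Relation to existing formulations}

The reversible catalytic model has $k=1$, binary $Y$ and an exponentially decreasing probability of a positive result. Seroincidence models in which each infection starts a new trajectory also have $k=1$. Taking $k=2$ separates primary from secondary responses, and larger $k$ allows gradual acquisition of immunity. Model \eqref{eq:gw} is obtained by letting the distribution of $T$ depend on $\min(N,k)$ and $S$.

A single survey observes $F_j$ if transmission is stable over calendar time. Alternatively, a population may be a birth cohort from which fresh samples are drawn as it ages. Then $\lambda_j$ is the intensity experienced by that cohort, and no stability over time is needed.

\section{Identification from age dependency}
\label{sec:ident}

\subsection{Graded responses with finite memory}

A probability kernel $Q$ on $[0,1]$ is \emph{injective} if $\int Q(t)\,\nu(dt)=0$ implies $\nu=0$ for every finite signed measure $\nu$. We use the following conditions.

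\begin{assumption}\leavevmode
\begin{enumerate}[label=\textbf{A\arabic*.},leftmargin=3em]
\item \textbf{Smoothness.} Each $\lambda_j$ is positive and infinitely differentiable on $[0,A]$.
\item \textbf{Distinct exposure.} The numbers $\lambda_j(0)$ are distinct.
\item \textbf{Graded response.} There are an injective kernel $Q$ and continuous curves $w_l:[0,A]\to(0,1]$ such that $K_0=Q(0)$ and $K_l(s)=Q(w_l(s))$. Each curve consists of finitely many strictly monotone pieces, and any two curves agree at only finitely many $s$.
\item \textbf{Overlap.} Each $K_l(s)$ has a density with respect to $K_0$ that is bounded and bounded away from zero, uniformly in $s$. This density is $k$ times continuously differentiable in $s$ in the supremum norm.
\end{enumerate}
\end{assumption}

Under A3, the latent seroreactivity is $T=w_{\min(N,k)}(S)$ after infection and $T=0$ before it. The curves may rise before they wane, and their ranges may overlap. Neither the curves nor $Q$ need be known.

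\begin{theorem}\label{thm:memory}
Let $\vartheta$ have memory $k$ and satisfy A1 and A2.
\begin{enumerate}[label=(\roman*)]
\item Suppose that there are $k+1$ populations and that $\vartheta$ satisfies A3. Every equivalent model of memory $k$ satisfying A1 and A2 has $\tilde\lambda_j=\lambda_j$ for all $j$, $\tilde K_0=K_0$, and $\tilde K_l(s)=K_l(s)$ for all $l$ and almost every $s\in[0,A]$.
\item Suppose that there are at most $k$ populations and that $\vartheta$ satisfies A4. Let $\phi_j$ be any smooth functions vanishing near age zero. For all sufficiently small $\epsilon$, there is an equivalent model of memory $k$ with forces of infection $\lambda_j+\epsilon\phi_j$.
\end{enumerate}
\end{theorem}

The competing model is not required to satisfy A3 in either part. Lemma~\ref{lem:verify} shows that \eqref{eq:gw} is injective, also after adding Beta-distributed individual variation or censoring at two detection limits. The censored Gaussian kernel, with smooth curves as in A3, satisfies both A3 and A4. For such a model, exactly $k+1$ populations are needed.

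\subsection{Three serological categories against two}

Injectivity uses the full range of the measurement. For $k=1$, much less is needed. Group the readings into $d+1\ge3$ fixed bins. Let $f_j(a)\in\R^d$ contain the probabilities of the first $d$ bins under $F_j(a)$, and let $D(s)\in\R^d$ contain their masses under $D_1(s)$. With $m_j=f_j-f_j(0)$, equation \eqref{eq:basic} becomes
\begin{equation}\label{eq:binned}
E_jm_j=E_j'*D.
\end{equation}
For two populations define
\[
\Omega(a)=\bigl|\{D(0)-m_1(a)\}\wedge\{D(0)-m_2(a)\}\bigr|,
\]
where $|x\wedge y|$ is the area of the parallelogram spanned by $x$ and $y$. Thus $\Omega(a)>0$ means that three histograms are not collinear: those of the two populations at age $a$, and that of newly infected individuals.

\begin{assumption}\leavevmode
\begin{enumerate}[label=\textbf{B\arabic*.},leftmargin=3em]
\item \textbf{Exposure.} The functions $\lambda_1,\lambda_2$ are positive and Lipschitz, and $\lambda_1(0)\ne\lambda_2(0)$.
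\item \textbf{Intermediate seroreactivity.} The derivative $D'$ is Lipschitz, and $D(0)$ and $D'(0)$ are linearly independent.
\item \textbf{Non-collinearity.} $\Omega(a)>0$ for $0<a\le A$.
\end{enumerate}
\end{assumption}

Condition B2 says that waning does not initially move the histogram along the line joining the newly infected and naive histograms. It holds, for example, if individuals pass from high to negative through a low category. We show in Appendix~\ref{app:three} that
\begin{equation}\label{eq:area}
\Omega(a)=\tfrac12a^2\,|\lambda_1(0)-\lambda_2(0)|\,|D(0)\wedge D'(0)|+O(a^3).
\end{equation}
Thus B1 and B2 imply B3 on an initial age range. Lemma~\ref{lem:area} gives a sufficient condition for all ages.

\begin{theorem}\label{thm:three}
Let a model with memory one and two populations satisfy B1--B3. Suppose that another model with memory one and positive Lipschitz forces of infection gives the same $f_1$ and $f_2$. Then $\tilde\lambda_j=\lambda_j$ on $[0,A]$ for $j=1,2$, and $\tilde D=D$ almost everywhere.
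\end{theorem}

Now consider a dichotomous response,
\begin{equation}\label{eq:two}
K_0=(1-p_0)Q_-+p_0Q_+,\qquad K_1(s)=\{1-p(s)\}Q_-+p(s)Q_+,
\end{equation}
with fixed component distributions $Q_-$ and $Q_+$, and weights in $[0,1]$.

\begin{theorem}\label{thm:two}
Consider finitely many populations with positive Lipschitz forces of infection and the response \eqref{eq:two}. Suppose that $p\in C^2[0,A]$, $p_0<p(0)$ and $p(s)\le p(0)$ for all $s$. Every $\tilde p:[0,A]\to[0,1]$ sufficiently close to $p$ in $C^2$ belongs to an equivalent model with the same $p_0,Q_-,Q_+$ and positive Lipschitz forces of infection. If $\tilde p\ne p$, then $\tilde\lambda_j\ne\lambda_j$ in every population.
\end{theorem}

This covers binary tests and two-component Gaussian mixtures. It also covers a mixture of two fixed Beta distributions for $T$ in \eqref{eq:gw}. A continuous latent variable is therefore not enough by itself: the distribution must change in more than one direction as immunity wanes.

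\subsection{Cumulative boosting with unlimited memory}

For constant forces of infection, every previous infection can be allowed to matter. In a \emph{boosting model}, $T$ starts at zero and $Y\sim Q(T)$. Between infections, $T$ decreases at speed $\omega(T)$ until it reaches zero, where $\omega$ is positive and continuous on $[0,1]$. An infection in state $t$ sends $T$ to a new state with distribution
\[
\pi(t)\,\delta_1(dt')+b(t,t')\,dt',
\]
where $b$ is bounded. The unknown $\omega,\pi,b$ and $Q$ are shared by the populations. We require
\begin{equation}\label{eq:boost}
\pi(0)>0,\qquad \tau:=\int_0^1\frac{dt}{\omega(t)}\le A.
\end{equation}
That is, a first infection can saturate the response, and complete waning fits within the observed ages. One admissible rule is $T\mapsto\min(1,T+\Delta)$, where $\Delta\ge0$ has a bounded density and exceeds one with positive probability.

\begin{theorem}\label{thm:boost}
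Consider two equivalent boosting models satisfying \eqref{eq:boost}, each with two populations and positive constant forces of infection. If $Q$ is injective and $\lambda_1\ne\lambda_2$, then $\tilde\lambda_1=\lambda_1$ and $\tilde\lambda_2=\lambda_2$.
\end{theorem}

\section{Inference}
\label{sec:inference}

We return to the setting of Theorem~\ref{thm:three}. Independent measurements $Y_{ji}\sim F_j(a_i)$ are taken at ages $a_i=iA/n$, for $i=1,\ldots,n$ and $j=1,2$. Let $\psi(Y)\in\R^d$ contain the indicators of the first $d$ bins.

For an integer $\beta\ge1$, put $\|f\|_\beta=\max_{0\le i\le\beta}\|f^{(i)}\|_\infty$, where $f^{(\beta-1)}$ is Lipschitz and $f^{(\beta)}$ is defined almost everywhere. For pairs of functions we take the maximum over $j$. Let $\Theta_\beta(L)$ contain the models of memory one for which
\[
\lambda_j\ge1/L,\qquad \|\lambda_j\|_\beta\le L,\qquad
\|D\|_{\max(\beta,2)}\le L,\qquad \Omega(a)\ge a^2/L\quad(0\le a\le A).
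\]
By \eqref{eq:area}, these are uniform versions of B1--B3.

We compare empirical and model histograms accumulated over age,
\[
\widehat\Phi_j(a)=\frac An\sum_{a_i\le a}\psi(Y_{ji}),\qquad
\Phi_j(a;\vartheta)=\int_0^af_j(u)\,du,
\]
in the norm
\[
\mathcal N_h(\Phi)=\max_{j=1,2}\ \sup_{0\le a\le A}\frac{|\Phi_j(a)|}{(a+h)^2}.
\]
The estimator $\widehat\vartheta$ minimises $\mathcal N_h\{\widehat\Phi-\Phi(\vartheta)\}$ over $\Theta_\beta(L)$ to within $1/n$. It can be chosen measurably from a countable set of models whose $\Phi$ are dense. Its forces of infection are denoted by $\widehat\lambda$.

\subsection{Optimality of the histogram-based estimator}

\begin{theorem}\label{thm:rate}
Fix $A$, $d\ge2$ and $L$. The following hold for all large $n$, with positive constants $c$ and $C$ independent of $n$.
\begin{enumerate}[label=(\roman*)]
\item For an integer $\beta\ge1$ and $h=n^{-1/(2\beta+7)}$,
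\[
\sup_{\vartheta\in\Theta_\beta(L)}\E\|\widehat\lambda-\lambda\|_\infty\le Cn^{-\beta/(2\beta+7)}.
\]
\item For an integer $\beta\ge2$ and $L\ge L_0(A,\beta,d)$, every estimator $\bar\lambda$, even one using the ungrouped measurements, satisfies
\[
\sup_{\vartheta\in\Theta_\beta(L)}\E\|\bar\lambda-\lambda\|_\infty\ge cn^{-\beta/(2\beta+7)}.
\]
\item Restrict $\Theta_1(L)$ to models whose $\lambda_j$ lie in a fixed finite-dimensional space of Lipschitz functions. Minimisation over this subclass, with a sufficiently small fixed $h$, gives $\E\|\widehat\lambda-\lambda\|_\infty\le Cn^{-1/2}$ uniformly over it.
\end{enumerate}
\end{theorem}

Part (iii) includes constants, polynomials and continuous splines with fixed knots, with the response still nonparametric. For comparison, a perfect test of past infection reduces the problem to estimating the derivative of a regression function, for which the usual exponent is $\beta/(2\beta+3)$.

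\section{Discussion}
\label{sec:discussion}

The results give a reason to model seroreactivity as graded that goes beyond goodness of fit. Under our assumptions, intermediate levels separate the rate of infection from the rate of waning without a parametric model for either. A two-component mixture cannot do this.

They also bear on standardisation. The scale of $T$ remains arbitrary when $Q$ is unknown, but the force of infection is measured in infections per unit time. A laboratory that processes enough suitable populations can identify it without reference sera. Under Theorem~\ref{thm:memory}, the same surveys identify the distribution of the response at almost every time after infection, which is normally learned by following cases.

Several restrictions matter in practice. Exposure must be homogeneous within a population at a given age, the response must be shared and must not depend directly on age, and sampling must not depend on infection history. The arguments use ages close to zero. Maternal antibodies, which led \citet{gw} to exclude infants, would therefore have to be absent from the chosen marker or handled by a further extension. Theorems~\ref{thm:memory} and~\ref{thm:boost} give no rates. The lower bound in Theorem~\ref{thm:rate} arises at the youngest ages, and we have not determined the optimal rate away from them. We have not studied the computation or finite-sample performance of the estimator.

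\begin{thebibliography}{99}\small
\bibitem[Bedekar et~al.(2024)]{bedekar} Bedekar, P., Luke, R.~A. and Kearsley, A.~J. (2024). Prevalence estimation methods for time-dependent antibody kinetics of infected and vaccinated individuals: a graph-theoretic approach. arXiv:2404.09059.
\bibitem[Dharmawan and Chin(2026)]{dc} Dharmawan, H. and Chin, P. (2026). When is membership graded? Identifiability and resolution limits of a graded Gaussian mixture model. arXiv:2611.21863.
\bibitem[Elbers and Ridder(1982)]{er} Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. \emph{Review of Economic Studies} 49, 403--409.
\bibitem[Giorgi and Wallin(2025)]{gw} Giorgi, E. and Wallin, J. (2025). A flexible class of latent variable models for the analysis of antibody response data. arXiv:2512.14504.
\bibitem[Hay et~al.(2020)]{hay} Hay, J.~A. et al. (2020). An open source tool to infer epidemiological and immunological dynamics from serological data: serosolver. \emph{PLoS Computational Biology} 16, e1007840.
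\bibitem[Hens et~al.(2010)]{hens} Hens, N. et al. (2010). Seventy-five years of estimating the force of infection from current status data. \emph{Epidemiology and Infection} 138, 802--812.
\bibitem[Hu and Schennach(2008)]{hs} Hu, Y. and Schennach, S.~M. (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76, 195--216.
\bibitem[Hui and Walter(1980)]{hw} Hui, S.~L. and Walter, S.~D. (1980). Estimating the error rates of diagnostic tests. \emph{Biometrics} 36, 167--171.
\bibitem[Kamau et~al.(2025)]{kamau} Kamau, E. et al. (2025). The mathematics of serocatalytic models with applications to public health data. \emph{Statistics in Medicine} 44.
\bibitem[Keiding(1991)]{keiding} Keiding, N. (1991). Age-specific incidence and prevalence: a statistical perspective. \emph{Journal of the Royal Statistical Society A} 154, 371--412.
\bibitem[Nguyen and Nguyen(2026)]{nn} Nguyen, N.~N. and Nguyen, X. (2026). Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836.
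\bibitem[Patrone et~al.(2024)]{patrone} Patrone, P.~N. et al. (2024). Analysis of diagnostics (Part II): prevalence, linear independence, and unsupervised learning. arXiv:2408.16035.
\bibitem[Pothin et~al.(2016)]{pothin} Pothin, E., Ferguson, N.~M., Drakeley, C.~J. and Ghani, A.~C. (2016). Estimating malaria transmission intensity from \emph{Plasmodium falciparum} serological data using antibody density models. \emph{Malaria Journal} 15, 79.
\bibitem[Simonsen et~al.(2009)]{simonsen} Simonsen, J. et al. (2009). Estimation of incidences of infectious diseases based on antibody measurements. \emph{Statistics in Medicine} 28, 1882--1895.
\bibitem[Teunis et~al.(2012)]{teunis} Teunis, P.~F.~M. et al. (2012). Biomarker dynamics: estimating infection rates from serological data. \emph{Statistics in Medicine} 31, 2240--2248.
\bibitem[Tsybakov(2009)]{tsy} Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
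\bibitem[Xu et~al.(1995)]{xu} Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. \emph{IEEE Transactions on Signal Processing} 43, 2982--2993.
\bibitem[Yman et~al.(2016)]{yman} Yman, V. et al. (2016). Antibody acquisition models: a new tool for serological surveillance of malaria transmission intensity. \emph{Scientific Reports} 6, 19472.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:memory}}

Let $\delta$ be the unit for convolution, $I$ the constant function one, and $I^l$ its $l$-fold convolution. Convolving with $I^l$ integrates $l$ times. For a bounded function $c$ on $[0,A]$, call $\alpha$ the \emph{leading coefficient} of $\alpha\delta+c$. Leading coefficients multiply under convolution.

If $\alpha\ne0$, then $\alpha\delta+c$ has an inverse of the same form. The Neumann series converges because $|c^{*i}|\le\|c\|_\infty^iA^{i-1}/(i-1)!$, and this also bounds the inverse. Differentiating its defining equation shows that the inverse is smooth when $c$ is, and depends continuously on $c$ in each $C^i$ norm. Let $\mathcal A$ be the commutative algebra of elements with smooth $c$.

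By A1, $R_{jl}(a)=\lambda_j(0)^la^l/l!+O(a^{l+1})$. Hence $R_{jl}'=V_{jl}*I^l$, where $V_{jl}=\lambda_j(0)^l\delta+R_{jl}^{(l+1)}\in\mathcal A$, and
\begin{equation}\label{eq:V}
E_j(F_j-K_0)=\sum_{l=1}^kV_{jl}*I^l*D_l.
\end{equation}
By A2 and the Vandermonde formula, any $k$ rows of $(V_{jl})$ have a determinant with non-zero leading coefficient. They therefore form an invertible matrix over $\mathcal A$. Throughout the Appendix, $r_j=\tilde E_j/E_j$.

\begin{proof}[Proof of (i)]
Equivalence at age zero gives $\tilde K_0=K_0$.

\emph{Step 1: eliminating the competing response.}
Let $M_j\in\mathcal A$ be $(-1)^j$ times the determinant of $(\tilde V_{il})$ with row $j$ removed, and let $\gamma_j\ne0$ be its leading coefficient. Expanding a determinant with a repeated column gives
\begin{equation}\label{eq:cofactor}
\sum_jM_j*\tilde V_{jl}=0,\qquad l=1,\ldots,k.
\end{equation}
Also $\sum_j\gamma_j\ne0$, since up to sign it is the Vandermonde determinant of all $k+1$ numbers $\tilde\lambda_j(0)$.

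Equation \eqref{eq:V} for the competing model now gives $\sum_jM_j*\{\tilde E_j(F_j-K_0)\}=0$. Let $G_j(a)$ be the distribution of $T$ in the true model. At each age, the last expression is $Q$ applied to a finite signed measure. Injectivity therefore yields
\begin{equation}\label{eq:latent}
\sum_jM_j*\{\tilde E_j(G_j-\delta_0)\}=0,
\end{equation}
where $\delta_0$ is the point mass at $T=0$.

\emph{Step 2: the ratios $r_j$ coincide.}
Choose $s\in(0,A)$ at which no two curves agree and no monotone piece ends. Fix $l$, and put $t=w_l(s)$ and $\chi_i(u)=\mathbf 1\{w_i(u)\le t\}$. Near $s$, the function $\chi_i$ is constant for $i\ne l$, while $\chi_l$ has a single jump of size $\pm1$. Evaluating \eqref{eq:latent} on $(0,t]$ gives
\begin{equation}\label{eq:jump}
\sum_jM_j*\Bigl\{r_j\sum_{i=1}^kV_{ji}*I^i*\chi_i\Bigr\}=0.
\end{equation}

We compare jumps of the $l$th derivative at $s$. If $c$ is smooth, and $f$ is continuous on $[0,A]$ and $C^{l-1}$ near $s$, repeated use of $(c*f)'=c(0)f+c'*f$ shows that $c*f$ is $C^l$ near $s$. For such $f$, convolution with an element of $\mathcal A$ multiplies the jump of $f^{(l)}$ by the leading coefficient. Multiplication by $r_j$ multiplies the jump by $r_j(s)$.

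Now $I^l*\chi_l$ is $C^{l-1}$ and its $l$th derivative jumps by $\pm1$, while the other $I^i*\chi_i$ are polynomials near $s$. Thus \eqref{eq:jump} implies
\[
\sum_j\gamma_jr_j(s)\lambda_j(0)^l=0,\qquad l=1,\ldots,k.
\]
Only finitely many $s$ were excluded, so by continuity this holds on $[0,A]$. The matrix $(\lambda_j(0)^l)$ has rank $k$. All the vectors $(\gamma_jr_j(s))_j$ therefore lie on one line through the origin. At $s=0$ the vector is $(\gamma_j)_j$, which has no zero entry. Hence $r_1=\cdots=r_{k+1}=:r$.

\emph{Step 3: the common ratio is one.}
The mass of $(0,1]$ under $G_j$ is $1-1/E_j$. Evaluating \eqref{eq:latent} on this set gives
\[
\sum_jM_j*\{(\tilde E_j-1)-(r-1)\}=0.
\]
Since $\tilde E_j-1=\sum_l\tilde R_{jl}=\sum_l\tilde V_{jl}*I^{l+1}$, the first terms cancel by \eqref{eq:cofactor}. Thus $(\sum_jM_j)*(r-1)=0$. The first factor is invertible, so $r=1$ and $\tilde\lambda_j=\lambda_j$.

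Finally, inverting $k$ rows of \eqref{eq:V} determines each $I^l*D_l$. Differentiating on a countable generating algebra of sets determines $D_l(s)$ for almost every $s$.
\end{proof}

\begin{proof}[Proof of (ii)]
By adding populations if necessary, assume that there are exactly $k$. Identify signed measures with their densities with respect to $K_0$. Set $\tilde\lambda_j=\lambda_j+\epsilon\phi_j$, and define
\[
Z_l=\sum_{j=1}^k(\tilde V^{-1})_{lj}*\Bigl\{r_j\sum_{i=1}^kV_{ji}*I^i*D_i\Bigr\},
\qquad \tilde D_l=Z_l^{(l)}.
\]
Convolutions and their inverses on an initial interval depend only on values in that interval. Near zero we therefore have $Z_l=I^l*D_l$. In particular, the derivatives of $Z_l$ of order below $l$ vanish at zero, so $Z_l=I^l*\tilde D_l$ on $[0,A]$.

By A4, $Z_l\to I^l*D_l$ in $C^k$ as $\epsilon\to0$, uniformly in the reading. Hence $1+\tilde D_l$ is positive for small $\epsilon$. It integrates to one against $K_0$, because the construction is linear in the $D_i$, which integrate to zero. These densities define distributions $\tilde K_l(s)$. By construction, $\sum_l\tilde V_{jl}*I^l*\tilde D_l=\tilde E_j(F_j-K_0)$, so the models are equivalent.
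\end{proof}

\section{Proof of Theorem \ref{thm:three}}
\label{app:three}

We first compare two models without assuming that their bin probabilities agree, since the same identities are needed for Theorem~\ref{thm:rate}. The true model satisfies B1--B3, and the competing forces of infection are positive and Lipschitz.

\paragraph{An exact comparison.}
Put $B_j=E_j-1$ and $\tilde V_j=\tilde\lambda_j(0)\delta+\tilde E_j''$, so that $\tilde E_j'=\tilde V_j*I$. Define
\[
M=\tilde V_1*\tilde V_2^{-1}=\kappa\delta+c_0,\qquad \kappa=\tilde\lambda_1(0)/\tilde\lambda_2(0),
\]
where $c_0$ is bounded. Then $\tilde E_1'=M*\tilde E_2'$, and \eqref{eq:binned} gives $\tilde E_1\tilde m_1=M*(\tilde E_2\tilde m_2)$. Moreover,
\[
\chi:=\tilde E_1-M*\tilde E_2=1-M*I
\]
is Lipschitz, with $\chi(0)=1-\kappa$.

Let $e_j=\tilde f_j-f_j$, let $g=e_1(0)=e_2(0)$, and set
\[
U=\tilde E_1e_1-M*(\tilde E_2e_2).
\]
Substituting $e_j=\tilde m_j-m_j+g$ and adding $(\tilde E_1'-M*\tilde E_2')*D=0$ gives
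\begin{equation}\label{eq:U}
U=W_1-M*W_2+g\chi,\qquad W_j=\tilde E_j'*D-\tilde E_jm_j.
\end{equation}

Put $v_j=r_j'=r_j(\tilde\lambda_j-\lambda_j)$, $v=(v_1,v_2)$ and $J(a)=\int_0^a|v|$. Since $\tilde E_j'=v_jE_j+r_jE_j'$ and $\tilde E_jm_j=r_j(E_j'*D)$,
\begin{align*}
W_j(a)&=\int_0^a\bigl[v_j(u)E_j(u)-\{r_j(a)-r_j(u)\}E_j'(u)\bigr]D(a-u)\,du
=\int_0^av_j(u)H_j(a,u)\,du,
\end{align*}
where Fubini's theorem and an integration by parts give
\begin{align*}
H_j(a,u)&=E_j(u)D(a-u)-\int_0^uE_j'(b)D(a-b)\,db\\
&=D(a-u)-\int_0^uB_j(b)D'(a-b)\,db.
\end{align*}
On the diagonal, these two expressions yield
\[
H_j(a,a)=E_j(a)\{D(0)-m_j(a)\}=D(0)-\tfrac12\lambda_j(0)a^2D'(0)+O(a^3).
\]
This uses only that $\lambda_j$ and $D'$ are Lipschitz, and it proves \eqref{eq:area}. The kernels $H_j$ are Lipschitz. Differentiating \eqref{eq:U}, we obtain, almost everywhere,
\begin{equation}\label{eq:far}
U'(a)=v_1(a)H_1(a,a)-\kappa v_2(a)H_2(a,a)+O\{J(a)+|g|\}.
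\end{equation}

\paragraph{Behaviour near birth.}
The two vectors in \eqref{eq:far} become parallel as $a\to0$, so we need a finer expansion there. By B2, there are linear functionals on $\R^d$, indicated by superscripts $0$ and $1$, with
\[
D^0(0)=(D^1)'(0)=1,\qquad D^1(0)=(D^0)'(0)=0.
\]
The function $q=(D^1)'*\{\delta+(D^0)'\}^{-1}$ is Lipschitz, with $q(0)=1$ and $q*D^0=D^1$.

Write $W_j=v_j*D-P_j$, where
\[
P_j(a)=\int_0^av_j(u)\int_0^uB_j(b)D'(a-b)\,db\,du.
\]
Since $B_j(b)=\lambda_j(0)b+O(b^2)$ and $D'$ is Lipschitz,
\[
P_j'(a)=\tfrac12\lambda_j(0)a^2v_j(a)D'(0)+O\{a^3|v(a)|+a^2J(a)\},
\qquad \int_0^a|P_j'|=O\{a^2J(a)\}.
\]
Define $X=U^0$ and $Z=q*U^0-U^1$. The terms $v_j*D$ cancel in $Z$, leaving
\[
Z=(P_1^1-q*P_1^0)-M*(P_2^1-q*P_2^0)+g^0\,q*\chi-g^1\chi.
\]
In particular $Z(0)=-(1-\kappa)g^1$. Put
\[
x=v_1-\kappa v_2,\qquad z=\tfrac12\{\lambda_1(0)v_1-\kappa\lambda_2(0)v_2\}.
\]
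Using $(q*\chi)'=1-\kappa+O(a)$, we find, almost everywhere,
\begin{align}
X'&=x+O(a|v|+J+|g|),\label{eq:X}\\
Z'&=a^2z+(1-\kappa)g^0+O(a^3|v|+a^2J+a|g^0|+|g^1|).\label{eq:Z}
\end{align}
The map $v\mapsto(x,z)$ has determinant $\kappa\{\lambda_1(0)-\lambda_2(0)\}/2\ne0$. Hence $|v|\le C(|x|+|z|)$.

\begin{proof}[Proof of Theorem \ref{thm:three}]
Here $g=0$ and $U=X=Z=0$. Equations \eqref{eq:X} and \eqref{eq:Z} give $|v|\le C(a|v|+J)$, so $|v|\le CJ$ on some interval $[0,a_0]$. On $[a_0,A]$, the same inequality follows from \eqref{eq:far}, B3 and compactness. Gr\"onwall's inequality gives $v=0$, and thus $\tilde\lambda_j=\lambda_j$. Finally, \eqref{eq:binned} gives $\tilde V_1*I*(\tilde D-D)=0$, so $\tilde D=D$ almost everywhere.
\end{proof}

\section{Proof of Theorem \ref{thm:two}}

\begin{proof}
Use the scalar functions $D=p-p_0$, $\tilde D=\tilde p-p_0$ and $m_j=(E_j'*D)/E_j$. Then $F_j=K_0+m_j(Q_+-Q_-)$. Since $D\le D(0)$ and $D(0)>0$, we have $D(0)-m_j\ge D(0)/E_j>0$.

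For $\tilde D$ close to $D$, the equation
\begin{equation}\label{eq:volterra}
\{\tilde D(0)-m_j\}\tilde B_j+\tilde D'*\tilde B_j=m_j
\end{equation}
is therefore a linear Volterra equation of the second kind. It has a unique continuous solution, and $\tilde B_j(0)=0$. Because $\tilde D\in C^2$ and $m_j'$ is Lipschitz, the solution is $C^1$, and
\[
\{\tilde D(0)-m_j\}\tilde B_j'+\tilde D'*\tilde B_j'=m_j'(1+\tilde B_j)
\]
shows that $\tilde B_j'$ is Lipschitz.

When $\tilde D=D$, the solution is $E_j-1$. Gr\"onwall's inequality, applied to both equations, gives $\tilde B_j\to E_j-1$ in $C^1$ as $\tilde D\to D$. Thus $\tilde\lambda_j=\tilde B_j'/(1+\tilde B_j)$ is positive and Lipschitz for all $j$ when $\tilde p$ is close enough to $p$. Its exponential cumulative intensity is $\tilde E_j=1+\tilde B_j$.

Integration by parts turns \eqref{eq:volterra} into $\tilde E_jm_j=\tilde E_j'*\tilde D$, which proves equivalence. If $\tilde\lambda_j=\lambda_j$ for some $j$, then $E_j'*(\tilde D-D)=0$, and hence $\tilde p=p$.
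\end{proof}

\section{Proof of Theorem \ref{thm:boost}}

\begin{proof}
Replace the state $t$ by $s=\int_t^1dt'/\omega(t')$. Between infections, $s$ increases at unit speed until it reaches the naive state $\tau$. Saturation corresponds to $s=0$, and the density part of the boosting distribution remains bounded.

Let $G_j(a)$ be the distribution of the state at age $a$, and $\nu_j(a)$ its distribution at time $a$ after a first infection. Conditioning on the first infection gives
\[
G_j(a)=e^{-\lambda_ja}\delta_\tau+\int_0^a\lambda_je^{-\lambda_j(a-u)}\nu_j(u)\,du,
\qquad G_j'=\lambda_j(\nu_j-G_j).
\]
On $[0,\tau)$, the measure $\nu_j(a)$ has an atom of mass $\pi(0)e^{-\lambda_ja}$ at $s=a$, if $a<\tau$. This comes from a saturating first infection followed by no other.

The rest of $\nu_j(a)$ on $[0,\tau)$ has a density bounded uniformly in $a$. Indeed, paths whose last infection did not saturate contribute a mixture of translates of bounded densities. On paths whose last infection was a saturating reinfection, the state is the time since that infection, whose density is at most $\lambda_j$. The same argument bounds the density of $G_j(a)$ on $[0,\tau)$.

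For $c=(c_1,c_2)\in L^2(0,A)^2$, consider the signed measure
\[
\int_0^A\{c_1(a)G_1'(a)-c_2(a)G_2'(a)\}\,da.
\]
Its total mass is zero, so it vanishes if and only if its density on $[0,\tau)$ does. That density is
\[
(\mathcal Pc)(s)=\pi(0)\{\lambda_1e^{-\lambda_1s}c_1(s)-\lambda_2e^{-\lambda_2s}c_2(s)\}+(\mathcal Hc)(s),
\]
where $\mathcal H$ has a bounded integral kernel and is therefore compact. By \eqref{eq:boost}, the first term maps onto $L^2(0,\tau)$. A compact perturbation of a surjective operator has closed range. The same conclusions hold for $\tilde{\mathcal P}$.

If $\tilde{\mathcal P}c=0$, applying $\tilde Q$ gives $\int(c_1F_1'-c_2F_2')=0$. Injectivity of $Q$ then gives $\mathcal Pc=0$. Thus $\ker\tilde{\mathcal P}\subseteq\ker\mathcal P$, and the closed range of $\tilde{\mathcal P}$ implies
\[
\|\mathcal Pc\|\le C\operatorname{dist}(c,\ker\tilde{\mathcal P})\le C'\|\tilde{\mathcal P}c\|.
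\]
Choose functions $\phi_i$ with values $\pm1$ that converge weakly to zero in $L^2(0,A)$, and take $c_j^{(i)}(a)=\tilde\lambda_j^{-1}e^{\tilde\lambda_ja}\phi_i(a)$. The first term of $\tilde{\mathcal P}c^{(i)}$ vanishes, and both compact terms tend to zero. Hence $\mathcal Pc^{(i)}\to0$, which forces
\[
\frac{\lambda_1}{\tilde\lambda_1}e^{(\tilde\lambda_1-\lambda_1)s}
=\frac{\lambda_2}{\tilde\lambda_2}e^{(\tilde\lambda_2-\lambda_2)s},\qquad 0\le s\le\tau.
\]
It follows that $\tilde\lambda_j=\rho\lambda_j$ for a common $\rho$, and that $(\rho-1)(\lambda_1-\lambda_2)=0$. Therefore $\rho=1$.
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}

The upper bounds follow from a quantitative form of Theorem~\ref{thm:three}.

\begin{lemma}\label{lem:stable}
There are $C$ and $h_0>0$, depending only on $A,\beta,d,L$, such that for all $\vartheta,\tilde\vartheta\in\Theta_\beta(L)$ and $0<h\le h_0$,
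\[
\|\tilde\lambda-\lambda\|_\infty\le C\xi,\qquad
\xi=h^\beta\|\tilde\lambda-\lambda\|_\beta+h^{-2}\mathcal N_h\{\Phi(\tilde\vartheta)-\Phi(\vartheta)\}.
\]
\end{lemma}

\begin{proof}
We use the notation of Appendix~\ref{app:three}. By \eqref{eq:area}, both $|\lambda_1(0)-\lambda_2(0)|$ and $|D(0)\wedge D'(0)|$ are bounded below on $\Theta_\beta(L)$. The constants in \eqref{eq:far}--\eqref{eq:Z} are therefore uniform, and $|1-\kappa|$ is bounded below.

The definition of $\xi$ gives $|\int_0^ae_j|\le h^2\xi(a+h)^2$. Up to a constant, this bound survives multiplication of $e_j$ by $\tilde E_j$, by integration by parts. It also survives convolution with $M$ or $q$, which commutes with integration. Hence
\begin{equation}\label{eq:weak}
\Bigl|\int_0^aU\Bigr|+\Bigl|\int_0^aX\Bigr|+\Bigl|\int_0^aZ\Bigr|\le Ch^2\xi(a+h)^2.
\end{equation}
Also $\|v\|_\beta\le C\|\tilde\lambda-\lambda\|_\beta$. On an interval of length $h$, the functions $v,x,z$ are thus within $C\xi$ of their Taylor polynomials $\Pi_v,\Pi_x,\Pi_z$ of degree $\beta-1$.

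We need an elementary estimate. Suppose that $\Psi$ is Lipschitz on $[a,a+h]$, that $|\int_a^u\Psi|\le\eta$ there, and that $|\Psi'-\Pi|\le\rho$ almost everywhere for a polynomial $\Pi$ of degree at most $\beta+1$. Then
\begin{equation}\label{eq:poly}
h^{-1}|\Psi(a)|+\sup_{[a,a+h]}|\Pi|\le C(h^{-2}\eta+\rho).
\end{equation}
To see this, note that the polynomial $\Psi(a)(u-a)+\int_a^u(u-t)\Pi(t)\,dt$ is bounded by $\eta+\rho h^2$. Rescaling to $[0,1]$ and using equivalence of norms bounds its first two derivatives.

In each case below, $\bar v$ is the supremum of $|v|$ on the interval considered, and the other suprema are taken over the same interval.

\emph{The interval $[0,h]$.}
Here $J\le h\bar v$. Apply \eqref{eq:poly} to $Z$, with $\Pi(u)=(1-\kappa)g^0+u^2\Pi_z(u)$. Equivalence of norms gives $|g^0|+h^2\sup|\Pi_z|\le C\sup|\Pi|$. By \eqref{eq:Z}, \eqref{eq:weak} and the value of $Z(0)$,
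\[
h^{-1}|g^1|+|g^0|+h^2\sup|z|\le C(h^2\xi+h^3\bar v+h|g^0|+|g^1|).
\]
For small $h$, the last two terms can be absorbed on the left. Applying \eqref{eq:poly} to $X$ then gives $\sup|x|\le C(\xi+h\bar v)$. Thus $\bar v\le C(\xi+h\bar v)$. For small $h$ we conclude that
\[
\bar v\le C\xi,\qquad |g|\le Ch^2\xi.
\]

\emph{Intervals $[a,a+h]$ with $h\le a\le a_0$.}
Apply \eqref{eq:poly} to $Z$ with $\Pi(u)=u^2\Pi_z(u)$, and divide by $a^2$. Apply it also to $X$ with $\Pi=\Pi_x$. Since $|g|\le Ca^2\xi$ and $J(a+h)\le J(a)+h\bar v$, we obtain
\[
\bar v\le C\{\xi+a\bar v+J(a)\}.
\]
The constant does not depend on $a_0$. Fixing $a_0$ small enough gives $\bar v\le C\{\xi+J(a)\}$.

\emph{Intervals $[a,a+h]$ with $a\ge a_0$.}
The matrix $\mathsf H(a)$ with columns $H_1(a,a)$ and $-\kappa H_2(a,a)$ is Lipschitz in $a$. Its smallest singular value is bounded below, because $\Omega(a)\ge a_0^2/L$. Apply \eqref{eq:poly} to $U$ with $\Pi=\mathsf H(a)\Pi_v$. Equation \eqref{eq:far} gives $\bar v\le C\{\xi+h\bar v+J(a)\}$, and the middle term is absorbed for small $h_0$.

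The three cases show that $|v(u)|\le C\{\xi+J(u)\}$ on $[0,A]$. Gr\"onwall's inequality and $|\tilde\lambda_j-\lambda_j|\le C|v_j|$ complete the proof.
\end{proof}

\begin{proof}[Proof of (i) and (iii)]
The $f_j$ are uniformly bounded and Lipschitz, so $|\E\widehat\Phi_j-\Phi_j|\le C/n$. Doob's inequality gives
\[
\E\sup_{a\le\min(2^ih,A)}|\widehat\Phi_j(a)-\E\widehat\Phi_j(a)|\le C(2^ih/n)^{1/2},\qquad i\ge0.
\]
Split the ages into $[0,h]$ and the intervals $(2^{i-1}h,2^ih]$, and sum the weighted bounds. For $nh\ge1$ this yields
\[
\E\,\mathcal N_h\{\widehat\Phi-\Phi(\vartheta)\}\le Cn^{-1/2}h^{-3/2}.
\]
By the definition of the estimator,
$\mathcal N_h\{\Phi(\widehat\vartheta)-\Phi(\vartheta)\}\le2\mathcal N_h\{\widehat\Phi-\Phi(\vartheta)\}+1/n$.
Lemma~\ref{lem:stable} therefore bounds the risk by $C(h^\beta+n^{-1/2}h^{-7/2})$, which proves (i).

In a fixed finite-dimensional space, the Lipschitz norm of $\widehat\lambda-\lambda$ is at most $C\|\widehat\lambda-\lambda\|_\infty$. Use Lemma~\ref{lem:stable} with $\beta=1$. For a small fixed $h$ its first term is absorbed on the left, which proves (iii).
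\end{proof}

\begin{proof}[Proof of (ii)]
We construct two models with the same fixed distribution inside each bin, so that ungrouped measurements carry no further information.

\emph{The first model.}
Let $K_0$ give equal probability to all bins. Take
\[
E_1(a)=1+2a,\qquad E_2(a)=1+a,\qquad D(s)=b_0+sb_1,
\]
where $b_0,b_1\in\R^d$ are linearly independent, and small enough that all bin probabilities stay bounded away from zero. Then $E_1m_1=2E_2m_2=2ab_0+a^2b_1$, and
\[
\Omega(a)=\frac{a^2|b_0\wedge b_1|}{2(1+a)(1+2a)}.
\]

\emph{The second model.}
Let $h=n^{-1/(2\beta+7)}$. Choose a non-zero $\phi\in C_c^\infty(1,2)$ with $\int\phi(u)\,du=\int u\phi(u)\,du=0$. Put
\[
\zeta(a)=h^{\beta+1}\phi(a/h),\qquad \zeta_1(a)=a\zeta(a),\qquad
\tilde E_2=E_2+\zeta,\qquad \tilde E_1=E_1+2(\zeta+\zeta_1).
\]
Keep $K_0$, and choose $\tilde D=D+\Delta$ so that $\tilde m_2=m_2$. By \eqref{eq:binned}, this requires
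\[
\Delta+\zeta''*\Delta=\Gamma',\qquad \Gamma=\zeta\,(m_2-b_0)-(I*\zeta)\,b_1.
\]
The function $\Gamma$ is supported in $[h,2h]$, and $\|\Gamma^{(i+1)}\|_\infty\le Ch^{\beta-i}$ for $i\le\beta$. Also $\|\zeta''\|_{L^1}\le Ch^\beta\le1/2$ for large $n$. The Neumann series therefore gives a solution that vanishes on $[0,h]$ and satisfies
\[
\|\Delta^{(i)}\|_\infty\le Ch^{\beta-i}\quad(0\le i\le\beta),\qquad \|\Delta'\|_{L^1}\le Ch^\beta.
\]
In particular, $\tilde D$ defines bin probabilities bounded away from zero.

For the first population, $\tilde E_1'=2\tilde E_2'+2\zeta_1'$. Substitution in \eqref{eq:binned} gives
\begin{equation}\label{eq:lower}
\tfrac12\tilde E_1(\tilde m_1-m_1)=\zeta\,\{m_2-m_1+a(b_0-m_1)\}+(I*\zeta_1)\,b_1+\zeta_1*\Delta'.
\end{equation}
The expression in braces is $O(a^2)$, since $m_2-m_1=-ab_0+O(a^2)$. The first two terms on the right are thus $O(h^{\beta+3})$, and they are supported in $[h,2h]$ because $\int\zeta_1=0$. The last term is bounded by $Ch^{2\beta+2}\le Ch^{\beta+4}$, as $\beta\ge2$.

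The norms $\|\tilde\lambda_j\|_\beta$ and $\|\tilde D\|_\beta$ stay bounded, and $\tilde\lambda_j=\tilde E_j'/\tilde E_j$ stays bounded away from zero. Moreover, $\tilde\Omega=\Omega$ on $[0,h]$, and $\tilde\Omega-\Omega=O(h^{\beta+3})$ elsewhere. Both models therefore lie in $\Theta_\beta(L)$ when $L\ge L_0$ and $n$ is large.

\emph{Separation and testing.}
Since $\tilde\lambda_2=(1+\zeta')/(1+a+\zeta)$, we have $\|\tilde\lambda_2-\lambda_2\|_\infty\ge ch^\beta$. Bounding the Kullback--Leibler divergence of each observation by its $\chi^2$ divergence, and using \eqref{eq:lower}, gives
\[
\mathrm{KL}\le C\sum_{i=1}^n|\tilde m_1(a_i)-m_1(a_i)|^2
\le C\{(nh+1)h^{2\beta+6}+nh^{2\beta+8}\}\le C.
\]
Every test between the models has maximal error probability at least $e^{-\mathrm{KL}}/4$ \citep[Theorem~2.2]{tsy}. Applying this to the test that selects the force of infection nearer to $\bar\lambda$ proves (ii).
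\end{proof}

\section{Verification of the assumptions for latent variable models}

Injectivity of Gaussian kernels along more general curves is studied by \citet{nn}. For \eqref{eq:gw} there is a short direct argument.

\begin{lemma}\label{lem:verify}
Let $\mu_0\ne\mu_1$ and $\sigma_0,\sigma_1>0$. The kernel \eqref{eq:gw} is injective. It remains so if $Y$ is censored to a compact interval of positive length, or if $t$ is first replaced by a $\mathrm{Beta}(\varphi t,\varphi(1-t))$ variable with fixed $\varphi>0$, interpreted as a point mass when $t\in\{0,1\}$. The censored Gaussian kernel satisfies A4 for any $C^k$ curves $w_l$.
\end{lemma}

\begin{proof}
If a signed mixture of \eqref{eq:gw} with mixing measure $\nu$ vanishes, its moment generating function gives
\[
\int\exp\bigl[t\{z(\mu_1-\mu_0)+z^2(\sigma_1^2-\sigma_0^2)/2\}\bigr]\,\nu(dt)=0,\qquad z\in\R.
\]
The expression in braces ranges over an interval. The entire Laplace transform of $\nu$ therefore vanishes, and $\nu=0$. A signed mixture has a real-analytic density, which is determined by its restriction to an interval. This handles censoring.

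If a signed mixture of the Beta distributions vanishes, its atoms give $\nu(\{0\})=\nu(\{1\})=0$. Its density at $u\in(0,1)$ is a positive multiple of
\[
\int_{(0,1)}\Bigl(\frac u{1-u}\Bigr)^{\varphi t}\frac{\nu(dt)}{\mathrm B(\varphi t,\varphi(1-t))}.
\]
Uniqueness of Laplace transforms again gives $\nu=0$. A composition of injective kernels is injective.

Finally, the Gaussian density on the compact interval and the two censoring probabilities are smooth in $t$ and bounded away from zero. Their ratios to the values at $t=0$ therefore satisfy A4.
\end{proof}

\begin{lemma}\label{lem:area}
Let $d=2$ and $\lambda_1=\kappa\lambda_2>0$ with $\kappa>1$. Put $D(\infty)=0$. Suppose that
\[
\det\{D(0)-D(s),\,D(0)-D(s')\}\ge0
\]
for $s<s'$ in $(0,A]\cup\{\infty\}$, with strict inequality when $s'=\infty$. Then B3 holds.
\end{lemma}

\begin{proof}
Fix $a>0$, set $S=\infty$ for individuals never infected, and let $\mathbb P_j$ be the distribution of $S$ at age $a$. Then $D(0)-m_j(a)=\int\{D(0)-D(s)\}\,\mathbb P_j(ds)$. The likelihood ratio $\rho=d\mathbb P_1/d\mathbb P_2$ is
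\[
\rho(s)=\kappa e^{-(\kappa-1)\{\Lambda_2(a)-\Lambda_2(a-s)\}}\quad(s\le a),\qquad
\rho(\infty)=e^{-(\kappa-1)\Lambda_2(a)},
\]
which is strictly decreasing. By bilinearity, $\det\{D(0)-m_1(a),D(0)-m_2(a)\}$ equals
\[
\iint_{s<s'}\det\{D(0)-D(s),\,D(0)-D(s')\}\,\{\rho(s)-\rho(s')\}\,\mathbb P_2(ds)\,\mathbb P_2(ds').
\]
The integrand is non-negative, and it is positive on $(0,a]\times\{\infty\}$, which has positive measure. Hence $\Omega(a)>0$.
\end{proof}

\end{document}
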